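# Two-Sided Sampling and the Pass Complexity of $\ell_1$-Regularized Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many passes over an $m\times n$ data matrix are needed to solve an $\ell_1$-regularized logistic regression problem. Suppose that the entries lie in $[-1,1]$ and that a solution has $\ell_1$ norm at most $R$. A randomized method that samples both features and data points reaches relative accuracy $\epsilon$ in $\tilde O(\sqrt R)$ passes, while storing $\tilde O((m+n)R^3/\epsilon^2)$ numbers. Conversely, at accuracy about $R^{-1/2}$ and for suitable dimensions, every randomized algorithm that reads the features in a fixed cyclic order needs $\tilde\Omega(\sqrt R)$ passes, unless it stores $\Omega(mn/R^5)$ bits. The same arguments give a pass complexity of $\tilde\Theta(\epsilon^{-1/2})$ for large zero-sum games, for memory between $(m+n)\,\mathrm{poly}(1/\epsilon)$ and $mn\,\mathrm{poly}(\epsilon)$, up to logarithmic factors. This improves on the $\tilde O(\epsilon^{-2/3})$ passes given by optimal deterministic matrix-vector methods.

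**Key words.** regularized optimization, logistic regression, sampling, matrix games, streaming lower bounds

**AMS subject classifications.** 90C25, 90C06, 68Q17, 91A05

## 1. Introduction.

We consider the problem

$$\min_{x\in\mathbf R^n}\ \phi_\tau(x):=\sum_{i=1}^m \ell\big((Ax)_i\big)+\tau\|x\|_1,\qquad \ell(t):=\log(1+e^t), \tag{1.1}$$

where $\tau>0$ and $A\in[-1,1]^{m\times n}$. Rows of $A$ are data points, with the labels absorbed into their signs, and columns are features. We assume that some minimizer has $\ell_1$ norm at most a known number $R\ge1$. For $\epsilon\in(0,1]$, we call $x$ an *$\epsilon$-solution* if $\phi_\tau(x)\le(1+\epsilon)\min\phi_\tau$.

Wright [20] applies block-coordinate relaxation to (1.1), using a random set of features in the first-order step and a random set of data points in the reduced Newton step. In many of his experiments these steps cost little compared with the full gradient evaluations, each of which reads all of $A$. He suggests that screening rules [10] might remove this cost. His observations lead to a general question. If computation on stored samples and summaries is cheap, how many times must the whole matrix be read?

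We answer this question, up to logarithmic factors, for a wide range of memory sizes. The symbols $\tilde O$, $\tilde\Omega$, and $\tilde\Theta$ hide factors polylogarithmic in $m$, $n$, $R$, $1/\tau$, and $1/\epsilon$.

- An $\epsilon$-solution can be found with probability at least $9/10$ in $\tilde O(\sqrt R)$ passes, storing $\tilde O((m+n)R^3/\epsilon^2)$ numbers (Theorem 4.1). The accuracy enters the number of passes only through a logarithm.
- There are instances, with $\epsilon=\tilde\Theta(R^{-1/2})$ and arbitrarily large dimensions, on which every algorithm that reads the columns in a fixed order needs $\tilde\Omega(\sqrt R)$ passes or $\Omega(mn/R^5)$ bits (Theorem 5.1). This remains true if the algorithm need only name a small set of features that supports an $\epsilon$-solution.
- For a zero-sum game with payoffs in $[-1,1]$, additive accuracy $\epsilon$ is attainable in $\tilde O(\epsilon^{-1/2})$ passes, storing $\tilde O((m+n)\epsilon^{-4})$ numbers (Theorem 4.2). In the fixed-order model, $\Omega(\epsilon^{-1/2})$ passes are needed unless the memory is $\tilde\Omega(mn\epsilon^{9/2})$ bits (Theorem 5.1).

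The algorithm stores a sample of complete rows and a sample of complete columns. What remains unknown is the interaction between unsampled rows and unsampled columns. Each step may therefore use unsampled features and respond to unsampled data points, provided that both carry little weight. If this restriction limits the relative step length to $\rho<1$, a potential function decreases by about $1/(\rho R)$. The potential is initially $O(\log n)$, so the lengths of the first $k$ steps add up to at least about $\min\{k,\,k^2/(R\log n)\}$.

The lower bound hides a chain of features in random data. Each link can be found only after the previous one, and the chain stays hidden even from an algorithm that stores many numbers for every row and every column.

### 1.1. Related Work.

The methods of Nemirovski [17] and Nesterov [18] solve matrix games with $\tilde O(1/\epsilon)$ matrix-vector products, each of which takes one pass. Karmarkar, O'Carroll, and Sidford [12] reduce the count to $\tilde O(\epsilon^{-2/3})$, matching the lower bound of Kornowski and Shamir [13] for deterministic matrix-vector algorithms. We know of no smaller pass count in the memory range considered here. Our method extracts many products from each pass, so it does not contradict [13].

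The exponent $2/3$ also appears in the dependence on the radius for ball-oracle methods for logistic regression [6], and for first-order methods over the $\ell_1$ ball with Euclidean smoothness [15].

Several ingredients of our algorithm are familiar. Sampling rows and columns according to exponential weights goes back to Grigoriadis and Khachiyan [11]; see also [8]. Clarkson [7] alternates sampled subproblems with checks of all the data, and Byrd et al. [5] sample data points to approximate Hessians. Our potential is an estimate-sequence potential, and our step resembles a contracting proximal step [9]. Linking the step length to the decrease of a potential is the idea of Monteiro and Svaiter [16], which is also used in [6, 12]. The new ingredient is the pair of subproblems in Section 3, which retain the interactions between sampled and unsampled indices.

Pass lower bounds for low-dimensional linear programming, such as [3], assume that memory is smaller than the number of constraints. Assadi, Chen, and Khanna [2] obtain lower bounds for graph problems with superlinear memory by combining pointer chasing [19] with set intersection. We follow that plan, using multiparty set intersection [1, 4] so that a chain of length $k$ has a margin of order $k^{-2}$. The communication argument that we need is proved in full.

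### 1.2. Outline.

Section 2 describes the model, a problem on the simplex, and a sampling estimate. The algorithm is stated and analyzed in Section 3. Section 4 applies it to (1.1) and to games. Section 5 proves the lower bound. Throughout, $C$ and $c_0$ denote positive absolute constants, which may differ between occurrences.

## 2. Model and Preliminaries.

**2.1. Passes and Memory.** A *pass* presents the columns of the data matrix one at a time, in their given order. An algorithm with $S$ bits of memory has at most $2^S$ states. On reading a column, it moves to a new state that may depend arbitrarily on the old state, the column, its position, the pass number, and a string of random bits that is available free of charge. The output is a function of the final state and the random bits.

Arithmetic and its temporary workspace are not charged. A batch of gradients, Hessian-vector products, sketches, or complete rows and columns can be obtained in $O(1)$ passes, as long as the results fit in memory. We first count the storage of our algorithm in real numbers, and convert to bits in Subsection 4.3.

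**2.2. A Problem on the Simplex.** Let $\Delta$ be the unit simplex in $\mathbf R^d$, with $d\ge2$. Both applications reduce to

$$F^*:=\min_{z\in\Delta}F(z),\qquad F(z):=f(z)+c^Tz,\qquad f(z):=\sum_{i=1}^m\ell\big((Bz)_i\big), \tag{2.1}$$

where

$$|B_{ij}|\le R,\qquad R\ge1,\qquad c\ge0,\qquad \|c\|_\infty\le RF^*. \tag{2.2}$$

The vector $c$ is known. The loss $\ell$ is convex and satisfies $0<\ell'\le\min\{1,\ell\}$. Consequently,

$$\ell'(t+5)\le\ell(t+5)\le e^5\ell(t). \tag{2.3}$$

**2.3. Heads, Tails, and Sampling.** Let $\psi$ be convex, increasing, and continuously differentiable. To *cut $\psi$ at $\theta$* is to write $\psi=\psi^-+\psi^+$, where

$$\psi^-(t):=\begin{cases}\psi(t),&t\le\theta,\\ \psi(\theta)+\psi'(\theta)(t-\theta),&t>\theta.\end{cases}$$

Both pieces are convex, nondecreasing, and continuously differentiable. The head $\psi^-$ has Lipschitz constant $\psi'(\theta)$, and the tail $\psi^+$ vanishes on $(-\infty,\theta]$.

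We always cut the exponential function at $5$. Convexity and direct calculation give

$$\exp^-(s)\le1+s\,(\exp^-)'(s),\qquad \exp^+(s)\le(\exp^+)'(s). \tag{2.4}$$

Heads can be estimated by sampling. The following estimate is standard, and its proof is recalled in Appendix A.

LEMMA 2.1. *Let $\xi_1,\dots,\xi_K$ be independent copies of a random index $\xi$ with finitely many values. To each value associate a vector $a_\xi\in[-1,1]^N$ and a function $\psi_\xi$ with Lipschitz constant $e^5$ and $\psi_\xi(0)=1$. Then, for every $D>0$,*

$$\mathbf E\sup_{\|v\|_1\le D}\Big|\frac1K\sum_{l=1}^K\psi_{\xi_l}(a_{\xi_l}^Tv)-\mathbf E\,\psi_\xi(a_\xi^Tv)\Big|\le4e^5D\sqrt{\frac{2\log(2N)}K}.$$

## 3. Two-Sided Sampling.

Suppose that we are given $z^0\in\Delta$, a number $H\ge F(z^0)/F^*$, and $\epsilon\in(0,1]$. Define

$$\Lambda:=4+\log d,\qquad\Gamma:=2\Lambda/\epsilon,\qquad D:=(e^5+2)R\Gamma,\qquad G:=\log_2(\Gamma H),$$

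$$\bar k:=\big\lceil G+2\sqrt{R\Lambda G}\big\rceil,\qquad K:=\big\lceil C(\bar kR\Gamma)^2\log(md)\big\rceil, \tag{3.1}$$

where $C$ is sufficiently large.

The algorithm maintains a point $z\in\Delta$, a weight $W>0$, and a vector $\lambda\in\mathbf R^d$. An iteration is performed only when

$$WF(z)<\Gamma. \tag{3.2}$$

At the start of an iteration, let $t:=Bz$ and $q_j:=e^{-\lambda_j}/\sum_{j'}e^{-\lambda_{j'}}$. Let $\ell=\ell_i^-+\ell_i^+$ be the cut of $\ell$ at $t_i+5$. Draw row indices $i_1,\dots,i_K$ independently with probabilities $\ell(t_i)/f(z)$, and column indices $j_1,\dots,j_K$ independently with probabilities $q_j$. Define

$$\omega_l:=\frac{f(z)}{K\ell(t_{i_l})},\qquad \hat F(x):=c^Tx+\sum_{l=1}^K\omega_l\,\ell^-_{i_l}\big((Bx)_{i_l}\big).$$

Note that $\hat F(z)=F(z)$. For a trial step length $\rho\in(0,1]$, we set $a:=\rho W$ and form two convex subproblems.

*Primal subproblem.* The variables $p,r\in\mathbf R^d$ satisfy

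$$p,r\ge0,\quad p+r\in\Delta,\quad\operatorname{supp}p\subset\{j_1,\dots,j_K\},\quad\rho R\|r\|_1\le1. \tag{3.3}$$

With

$$z^{\rm new}:=\frac{z+\rho(p+r)}{1+\rho},\qquad w:=\frac{t+\rho Bp}{1+\rho},$$

the function to be minimized is

$$U:=(W+a)\Big[\hat F(z^{\rm new})+\sum_{i=1}^m\ell_i^+(w_i+1)\Big]-WF(z).$$

*Dual subproblem.* The variables $u\in\mathbf R^K$, $y\in\mathbf R^m$, and $b\in\mathbf R$ satisfy

$$0\le u_l\le\ell'(t_{i_l}+5),\quad y\ge0,\quad aR\|y\|_1\le1,\quad|b|\le D. \tag{3.4}$$

Writing $e_i$ for a unit vector and $*$ for the convex conjugate, set

$$\hat g:=c+\sum_l\omega_lu_lB^Te_{i_l},\qquad g:=\hat g+B^Ty,\qquad\kappa:=\sum_l\omega_l(\ell^-_{i_l})^*(u_l)+\sum_i(\ell_i^+)^*(y_i).$$

The function to be minimized is

$$V:=a\kappa-b-1+\frac1K\sum_{l=1}^K\exp^-(b-ag_{j_l})+\sum_{j=1}^dq_j\exp^+(b+1-a\hat g_j).$$

Both subproblems involve only stored data. The sampled rows determine $\hat F$ and $\hat g$, and the sampled columns determine $Bp$ and the components $(B^Ty)_{j_l}$. The effect of the remaining entries is controlled by (3.3) and (3.4), which imply

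$$\|Bz^{\rm new}-w\|_\infty\le1,\qquad a\|g-\hat g\|_\infty\le1. \tag{3.5}$$

A step is accepted when

$$U+V\le\frac1{\bar k}-\frac1{4R}\Big(\frac1\rho-1\Big). \tag{3.6}$$

The convergence analysis applies to any feasible points that satisfy (3.6), so the subproblems need not be solved exactly.

**Algorithm 1** Two-Sided Sampling

1. Set $z\leftarrow z^0$ and $\lambda\leftarrow0$. Compute $Bz$ in one pass, and set $W\leftarrow1/F(z)$.
2. While (3.2) holds and fewer than $\bar k$ iterations have been performed:
   - (a) Draw the samples, and read the sampled rows and columns in one pass.
   - (b) Solve the two subproblems for $\rho=1,\frac12,\frac14,\dots$ until (3.6) holds.
   - (c) Compute $Br$ and $B^Ty$ in one pass, thus obtaining $Bz^{\rm new}$ and $g$.
   - (d) Set $z\leftarrow z^{\rm new}$, $\ \lambda\leftarrow\lambda+a(g-\kappa\mathbf 1)$, and $W\leftarrow W+a$.
3. Return $z$.

**3.1. Technical Results.** By (2.3), every $u$ satisfying (3.4) has $\sum_l\omega_lu_l\le e^5f(z)$. It follows from (2.2), (3.2), and (3.4) that

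$$a\|c\|_\infty+aR\Big(\sum_l\omega_lu_l+\|y\|_1\Big)\le R\Gamma+e^5R\Gamma+1\le D. \tag{3.7}$$

In particular, $a\|g\|_\infty\le D$ and $a\|\hat g\|_\infty\le D$.

Our first result shows that step (b) terminates, whatever samples were drawn.

LEMMA 3.1. *Suppose that (2.2) and (3.2) hold. For some $\rho\in\{1,\frac12,\frac14,\dots\}$, the subproblems have feasible points with*

$$U+V\le-\frac1{4R}\Big(\frac1\rho-1\Big).$$

*Proof.* We first allow any $\rho\in(0,1]$, and construct the step as a fixed point. Consider the compact convex set of triples $(p,r,y)$ with

$$p,r\ge0,\quad p+r\in\Delta,\quad\operatorname{supp}p\subset\{j_1,\dots,j_K\},\quad y\in[0,1]^m.$$

Given such a triple, set

$$\rho:=1/\max\{1,\ R\|r\|_1,\ RW\|y\|_1\}. \tag{3.8}$$

This choice determines $a$, $z^{\rm new}$, and $w$, and it enforces the norm constraints on $r$ and $y$ in (3.3) and (3.4). Set $u_l:=(\ell^-_{i_l})'((Bz^{\rm new})_{i_l})$, form $\hat g$ and $g$, and define

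$$p':=\frac1K\sum_l(\exp^-)'(b-ag_{j_l})\,e_{j_l},\qquad r'_j:=q_j(\exp^+)'(b+1-a\hat g_j),\qquad y'_i:=(\ell_i^+)'(w_i+1).$$

Here $b$ is chosen so that $\|p'\|_1+\|r'\|_1=1$. This total mass is continuous and nondecreasing in $b$. By (3.7), it is at most $1$ at $b=-D$ and at least $1$ at $b=D$. Where it equals $1$, some argument $b-ag_{j_l}$ is nonpositive, so it is strictly increasing there. Thus $b$ is unique, lies in $[-D,D]$, and depends continuously on $(p,r,y)$. Brouwer's theorem now gives a triple with $(p',r',y')=(p,r,y)$.

At this fixed point, consider the affine function

$$\gamma(x):=g^Tx-\kappa=c^Tx+\sum_l\omega_l\big[u_l(Bx)_{i_l}-(\ell^-_{i_l})^*(u_l)\big]+\sum_i\big[y_i(Bx)_i-(\ell_i^+)^*(y_i)\big]. \tag{3.9}$$

Since $u_l$ and $y_i$ are derivatives at $(Bz^{\rm new})_{i_l}$ and $w_i+1$, respectively, Fenchel's equality and (3.5) give

$$\gamma(z^{\rm new})\ge\hat F(z^{\rm new})+\sum_i\ell_i^+(w_i+1)-2\|y\|_1.$$

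Since $\ell_i^+(t_i+5)=0$, we have $(\ell_i^+)^*(y_i)\ge y_i(t_i+5)$. Hence

$$\gamma(z)\le\hat F(z)-5\|y\|_1=F(z)-5\|y\|_1.$$

Using $(W+a)z^{\rm new}=Wz+a(p+r)$ and $a\le W$, we obtain

$$a\gamma(p+r)=(W+a)\gamma(z^{\rm new})-W\gamma(z)\ge U+W\|y\|_1. \tag{3.10}$$

Next, let $s:=b\mathbf 1-ag$. By (2.4) and the fixed-point equations,

$$V\le a\kappa-b+s^Tp+\|r\|_1.$$

If $r_j>0$, then $b+1-a\hat g_j>5$, so $s_j>3$ by (3.5). Thus $s^Tr\ge3\|r\|_1$, and

$$V\le a\kappa-b+s^T(p+r)-2\|r\|_1=-a\gamma(p+r)-2\|r\|_1. \tag{3.11}$$

Combining (3.10) and (3.11) yields

$$U+V\le-W\|y\|_1-2\|r\|_1.$$

If $\rho=1$, the proof is complete. Otherwise, (3.8) gives $U+V\le-1/(\rho R)$.

It remains to round $\rho$. Replace $(\rho,b)$ by $(\vartheta\rho,\vartheta b)$ for $\vartheta\in[0,1]$, keeping $p,r,u,y$ fixed. Feasibility is preserved. The function $V$ is convex in $\vartheta$, and so is $U$, since its first term is the perspective of a convex function evaluated along a line. Both vanish at $\vartheta=0$, because $\ell_i^+(t_i+1)=0$, $\exp^-(0)=1$, and $\exp^+(1)=0$. Choose $\vartheta\in(\frac12,1]$ so that $\rho':=\vartheta\rho$ is a power of two. Then

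$$U+V\le-\frac{\vartheta}{\rho R}=-\frac{\vartheta^2}{\rho'R}\le-\frac1{4\rho'R}.\qquad\square$$

The next result relates the subproblems to the potential

$$\Psi:=WF(z)+\log\sum_{j=1}^de^{-\lambda_j}.$$

LEMMA 3.2. *At each iteration there are random variables $\delta_1,\delta_2\ge0$, determined by the current state and the samples, such that every choice of feasible points satisfies*

$$g^Tx-\kappa\le F(x)+\delta_1\quad\text{for all }x\in\Delta, \tag{3.12}$$

$$\Psi^{\rm new}-\Psi\le U+V+2W\delta_1+\delta_2. \tag{3.13}$$

*Conditionally on the earlier iterations,*

$$\mathbf E[3W\delta_1+\delta_2]\le CR\Gamma\sqrt{\log(md)/K}. \tag{3.14}$$

*Proof.* Define

$$\delta_1:=\sup_{x\in\Delta}\Big|\hat F(x)-c^Tx-\sum_i\ell_i^-\big((Bx)_i\big)\Big|.$$

Apply Lemma 2.1 with $a_i=B^Te_i/R$, $\psi_i(s)=\ell_i^-(t_i+s)/\ell(t_i)$, and $v=R(x-z)$. The Lipschitz condition follows from (2.3), and $\|v\|_1\le2R$. Therefore

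$$\mathbf E\,\delta_1\le8e^5Rf(z)\sqrt{2\log(2d)/K}.$$

For the columns, let $a_j:=(Be_j/R,\ c_j/\|c\|_\infty,\ 1)\in[-1,1]^{m+2}$, with the convention $0/0=0$, and define

$$\delta_2:=\sup_{\|v\|_1\le2D}\Big|\frac1K\sum_l\exp^-(a_{j_l}^Tv)-\sum_jq_j\exp^-(a_j^Tv)\Big|.$$

Lemma 2.1 gives $\mathbf E\,\delta_2\le8e^5D\sqrt{2\log(2m+4)/K}$. These two estimates and (3.2) prove (3.14).

Fenchel's inequality, applied to the terms of (3.9), proves (3.12). By (3.5) and monotonicity of the tails,

$$(W+a)F(z^{\rm new})-WF(z)\le U+2W\delta_1.$$

With $s=b\mathbf 1-ag$, the second term of $\Psi$ changes by

$$a\kappa-b+\log\sum_jq_je^{s_j}\le a\kappa-b-1+\sum_jq_j\exp^-(s_j)+\sum_jq_j\exp^+(s_j).$$

By (3.7) and $|b|\le D$, there is a single vector $v$ with $\|v\|_1\le2D$ such that $s_j=a_j^Tv$ for all $j$. Also, $s_j\le b+1-a\hat g_j$ by (3.5). The right-hand side is therefore at most $V+\delta_2$, which proves (3.13). $\square$

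**3.2. Global Convergence.** We can now bound the number of passes.

THEOREM 3.3. *Suppose that (2.2) holds and that $H\ge F(z^0)/F^*$. Algorithm 1 makes at most $2\bar k+1$ passes and stores $O(K(m+d))$ numbers, with $\bar k$ and $K$ as in (3.1). With probability at least $9/10$, its output satisfies $F(z)\le(1+\epsilon)F^*$.*

*Proof.* The resource bounds are immediate. By (3.14) and the choice of $K$, the sum of $3W\delta_1+\delta_2$ over all iterations has expectation at most $1/5$. With probability at least $9/10$, this sum is at most $2$. We work on this event.

Let $\eta$ be the sum of $a\delta_1$ over the iterations performed. By (3.12) and induction, the final state satisfies $\lambda^Tx\le WF(x)+\eta$ for all $x\in\Delta$. Hence $\min_j\lambda_j\le WF^*+\eta$, and

$$W\big(F(z)-F^*\big)\le\Psi+\eta.$$

Initially $\Psi=1+\log d$. If $k$ iterations were performed, with step lengths $\rho_1,\dots,\rho_k$, then (3.6) and (3.13) give

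$$0\le W\big(F(z)-F^*\big)\le\Lambda-\frac1{4R}\sum_{l=1}^k\Big(\frac1{\rho_l}-1\Big). \tag{3.15}$$

We claim that $WF(z)\ge\Gamma$ on termination. This is clear if $k<\bar k$. If $k=\bar k$, then (3.15) gives $\sum_l1/\rho_l\le\bar k+4R\Lambda$. The Cauchy–Schwarz inequality and (3.1) then yield

$$\log_2\big(WF(z^0)\big)=\sum_l\log_2(1+\rho_l)\ge\sum_l\rho_l\ge\frac{\bar k^2}{\bar k+4R\Lambda}\ge G.$$

Thus $WF(z)\ge WF^*\ge2^G/H=\Gamma$, as claimed.

It follows from (3.15) that $F(z)-F^*\le\Lambda F(z)/\Gamma=\epsilon F(z)/2$. Since $\epsilon\le1$, we conclude that $F(z)\le(1+\epsilon)F^*$. $\square$

## 4. Applications.

**4.1. $\ell_1$-Regularized Logistic Regression.** Let $L:=\log\big(2mn/(\epsilon\min\{\tau,1\})\big)$.

THEOREM 4.1. *Suppose that $A\in[-1,1]^{m\times n}$ and that (1.1) has a minimizer of $\ell_1$ norm at most $R$, where $R\ge1$ is given. For any $\epsilon\in(0,1]$, an $\epsilon$-solution can be found with probability at least $9/10$ in $O(\sqrt R\,L)$ passes, storing $O((m+n)R^3L^5/\epsilon^2)$ numbers.*

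*Proof.* If $\tau\ge m/2$, then $x=0$ is optimal, so assume that $\tau<m/2$. Let $\phi^*:=\min\phi_\tau$. We first show that $\phi^*\ge\tau$. If $0$ is a minimizer, then $\phi^*=m\log2>\tau$. Otherwise, the optimality condition for a nonzero component of a minimizer $x^*$ gives

$$\tau\le\sum_i\ell'\big((Ax^*)_i\big)\le\phi^*.$$

Take $d=2n+1$, $B=R\,[A,\,-A,\,0]$, and $c=\tau R\,(1,\dots,1,0)$. To $z=(z',z'',z_d)\in\Delta$ associate $x=R(z'-z'')$. Then $\phi_\tau(x)\le F(z)$ and $F^*=\phi^*$. Condition (2.2) holds because $\tau\le\phi^*$. Apply Theorem 3.3 with $z^0=e_d$ and $H=m/\tau$, noting that $\Lambda$, $G$, and $\log(md)$ are all $O(L)$. $\square$

**4.2. Zero-Sum Games.** For $A\in[-1,1]^{m\times n}$ with $m,n\ge2$, let $\operatorname{val}(A):=\min_z\max_i(Az)_i$, where $z$ ranges over the unit simplex. A strategy $z$ is *$\epsilon$-optimal* if $\max_i(Az)_i\le\operatorname{val}(A)+\epsilon$. The other player's problem is the same problem for $-A^T$.

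THEOREM 4.2. *For such a matrix and any $\epsilon\in(0,1]$, an $\epsilon$-optimal strategy can be found with probability at least $9/10$ in $O(\epsilon^{-1/2}\log^{3/2}(mn/\epsilon))$ passes, storing $\tilde O((m+n)\epsilon^{-4})$ numbers.*

*Proof.* Let $R':=\lceil(2/\epsilon)\log(8m)\rceil$ and $R:=3R'$. For each multiple $v$ of $\epsilon/2$ in $[-1,2]$, run Algorithm 1 with relative accuracy $1$ on

$$B=R'(A-v\mathbf 1\mathbf 1^T),\qquad c=\tfrac18\mathbf 1,\qquad z^0=e_1,\qquad H=8m(R+1)+1.$$

Since $F^*\ge1/8$, the assumptions of Theorem 3.3 hold. These $O(1/\epsilon)$ runs share their passes, and one further pass selects the best output.

One value of $v$ lies in $[\operatorname{val}(A)+\epsilon/2,\ \operatorname{val}(A)+\epsilon]$. For this value, $F^*\le me^{-R'\epsilon/2}+1/8\le1/4$. With probability at least $9/10$, the corresponding output has $F(z)\le1/2<\log2$. Every component of $Bz$ is then negative, so $\max_i(Az)_i<v$. The resource bounds follow from (3.1). $\square$

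**4.3. Finite Memory.** Suppose that the entries of $A$ are multiples of $1/Q$ for an integer $Q$, and that $R$ and $1/\epsilon$ are integers. Then both algorithms fit the model of Subsection 2.1, as we now show.

Lemma 3.1 provides a step that satisfies (3.6) with $1/\bar k$ to spare. Round its vectors $r$ and $y$ down to multiples of $2^{-J}$, and add the mass removed from $r$ to a sampled component of $p$. Feasibility is preserved.

The function $U$ is Lipschitz in $(p,r)$, in the $\ell_1$ norm, with constant at most $D+aRm$. Lowering $y_i$ by an amount $\theta$ increases $(\ell_i^+)^*(y_i)$ by at most $R\theta$, because the supremum defining this conjugate can be restricted to arguments at least $t_i+5\ge-R$. It therefore increases $V$ by at most $(e^5+1)aR\theta$.

We have $a\le\Gamma/F^*$, where $F^*\ge\tau$ in the first application and $F^*\ge1/8$ in the second. Thus $J=\tilde O(1)$ suffices to preserve (3.6), and the products $Br$ and $B^Ty$ can be accumulated exactly, with $\tilde O(1)+O(\log Q)$ bits per entry.

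Every other quantity is a function of the random bits and of the products, rows, and columns obtained so far. We retain all of these. For the final comparison in Theorem 4.2, it suffices to use $\epsilon/2$ in place of $\epsilon$ and to compute payoffs to accuracy $\epsilon/4$. The memory in bits then exceeds the stated counts of numbers by a factor $\tilde O(\bar k\log(2Q))$.

## 5. A Lower Bound.

Fix integers $k\ge3$ and $N\ge80k$, and define

$$h:=\lceil24k\log(100kN)\rceil,\qquad R_0:=\lceil8k^2\log(200k^2N)\rceil,\qquad S_0:=\frac{N^2}{1200k^4h^2}.$$

THEOREM 5.1. *Let $m=kN+1$, $n=khN$, $R=3R_0$, $\tau=1/(4R_0)$, and $\epsilon=1/(100k)$. In the model of Subsection 2.1, no algorithm with at most $k-2$ passes and at most $S_0$ bits of memory can perform any of the following tasks with probability at least $1/2$ on every admissible input.*

(i) *Given $A\in[-1,1]^{m\times n}$ for which (1.1) has a minimizer of $\ell_1$ norm at most $R$, find an $\epsilon$-solution.*

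(ii) *Given such a matrix, for which some $\epsilon$-solution has at most $kh$ nonzeros, name at most $N/10$ features that contain the support of an $\epsilon$-solution.*

(iii) *Given a game in $[-1,1]^{(m-1)\times n}$, find a $1/(8k^2)$-optimal strategy.*

Here $R=\Theta(k^2\log n)$, so that

$$k\ge c_0\sqrt{R/\log n},\qquad S_0\ge\frac{c_0\,mn}{k^9\log^3n},\qquad S_0\ge\frac{c_0\,mn}{R^5}.$$

The entries of the hard matrices have a common denominator that is polynomial in $R$. Theorem 4.1 and Subsection 4.3 therefore solve task (i) on these matrices in $\tilde O(\sqrt R)$ passes with $\tilde O((m+n)R^{9/2})$ bits. When $N\ge k^{20}$ and $k$ is large, this is less than $S_0$. For every memory size in between, the pass complexity is $\tilde\Theta(\sqrt R)$. The corresponding conclusion for games follows from Theorem 4.2 and task (iii), with $N$ a sufficiently large power of $k$.

**5.1. The Instances.** Let $v_1:=1$, and draw $v_2,\dots,v_k$ independently and uniformly from $\{1,\dots,N\}$. Let $\nu$ be the law of an $N\times N$ table of independent Bernoulli variables with mean $\beta:=1/(8k)$. Given $v$, draw tables $T^{j,i}$ independently for $1\le j<k$ and $1\le i\le h$, where $T^{j,i}$ has law

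$$\nu_j^v:=\nu(\,\cdot\mid T_{v_j,v_{j+1}}=1).$$

Features are indexed by triples $(j,i,u)$ with $j\le k$, $i\le h$, and $u\le N$. We call $j$ the *layer* and $(j,i)$ the *group* of the feature. The columns are ordered by decreasing layer, with each group contiguous.

For $x\in\mathbf R^n$, let $\sigma(x)$ be the sum of its components, let $x_-$ be its negative part, and let $X_{j,w}:=\sum_ix_{j,i,w}$. With $\delta:=1/(2k^2)$, define a matrix $M$ with $kN$ rows by

$$(Mx)_{j,w}:=I_{j,w}-X_{j,w}-\delta\sigma(x),$$

where

$$I_{j,w}:=\begin{cases}\sigma(x)/k,&j=1,\ w=1,\\0,&j=1,\ w\ne1,\\ \sum_{i,u}T^{j-1,i}_{u,w}\,x_{j-1,i,u},&j\ge2.\end{cases}$$

The entries of $M$ lie in $[-2,2]$. The columns of group $(j,i)$ depend only on $T^{j,i}$, and those of layer $k$ are fixed.

LEMMA 5.2. (a) *Let $\bar x$ have value $1/(kh)$ at the indices $(j,i,v_j)$, and zero elsewhere. With probability at least $0.99$, we have $M\bar x\le-(\delta/2)\mathbf 1$.*

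(b) *Suppose that $\sigma(x)>0$, $Mx\le0$, and $\|x_-\|_1\le\sigma(x)/(4k)$. Then the set $\{w:X_{k,w}\ge\sigma(x)/(4k)\}$ contains $v_k$ and has at most $8k$ elements.*

*Proof.* (a) We have $\sigma(\bar x)=1$. The rows with $j=1$ or $w=v_j$ have value $-\delta$. In any other row, $khI_{j,w}$ is binomial with parameters $h$ and $\beta$. By the Chernoff bound, it exceeds $2\beta h$ with probability at most $e^{-\beta h/3}\le1/(100kN)$. Since $2\beta/k=\delta/2$, a union bound proves the claim.

(b) Write $\sigma=\sigma(x)$. Row $(1,1)$ gives $X_{1,1}\ge\sigma/k-\delta\sigma$. For $j\ge2$, all the entries $T^{j-1,i}_{v_{j-1},v_j}$ equal $1$. Row $(j,v_j)$ therefore gives

$$X_{j,v_j}\ge X_{j-1,v_{j-1}}-\sum_{i,u}(x_-)_{j-1,i,u}-\delta\sigma.$$

Summing over $j$ yields $X_{k,v_k}\ge\sigma/k-k\delta\sigma-\|x_-\|_1\ge\sigma/(4k)$. The size bound follows from $\|x\|_1=\sigma+2\|x_-\|_1\le2\sigma$. $\square$

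**5.2. The Chain Stays Hidden.** We show that a short computation cannot narrow down the last vertex of the chain.

LEMMA 5.3. *Suppose that an algorithm makes at most $k-2$ passes over $M$, uses $S\le S_0$ bits, and outputs a set of at most $N/10$ integers. The probability that this set contains $v_k$ is at most $1/5$.*

*Proof.* By fixing the random bits, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $k-2$ passes. For uniformity of notation, give each group of layer $k$ an unused table with law $\nu_k^v:=\nu$.

Let the *transcript* $\pi$ list the memory states after every group in every pass. For a group $\alpha=(j,i)$, let $\mathcal T_{\alpha,s}$ be the set of tables that reproduce the recorded transitions across $\alpha$ in passes $1,\dots,s$. Given $v$, the tables are independent, so the transcript has law

$$P(\pi\mid v)=\prod_{\alpha=(j,i)}\nu_j^v(\mathcal T_{\alpha,k-2}). \tag{5.1}$$

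We compare $P$ with a law $P'$ under which layer $j$ starts to use its link only in pass $j$. Draw $v$ as before, and generate the transcript sequentially. When group $\alpha=(j,i)$ is reached in pass $s$, feed the algorithm a fresh table drawn from

$$\nu(\,\cdot\mid\mathcal T_{\alpha,s-1})\quad\text{if }s<j,\qquad\qquad\nu_j^v(\,\cdot\mid\mathcal T_{\alpha,s-1})\quad\text{if }s\ge j.$$

If the second conditioning event has probability zero, use the first law instead. Under $P'$, layer $k-1$ never uses its link, so $\pi$ is independent of $v_k$. The output then contains $v_k$ with probability at most $1/10$. It suffices to show that the two joint laws of $(v,\pi)$ have total variation distance at most $1/10$.

The conditional probabilities that define $P'$ telescope. Comparison with (5.1) gives

$$P(\pi\mid v)=P'(\pi\mid v)\prod_\alpha r_\alpha,\qquad r_\alpha:=\frac{\nu_j^v(\mathcal T_{\alpha,j-1})}{\nu(\mathcal T_{\alpha,j-1})}=\frac{\nu(T_{v_j,v_{j+1}}=1\mid\mathcal T_{\alpha,j-1})}{\beta},$$

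where the product is over the groups with $2\le j\le k-1$. This identity also covers the exceptional case above, in which some $r_\alpha$ is zero. Moreover, $P$ vanishes wherever $P'$ does. Hence

$$\mathrm{TV}(P,P')=\mathbf E_{P'}\Big(1-\prod_\alpha r_\alpha\Big)_+\le\sum_\alpha\mathbf E_{P'}(1-r_\alpha)_+. \tag{5.2}$$

Fix $\alpha=(j,i)$ and write $\mathcal T=\mathcal T_{\alpha,j-1}$. This set is determined once group $\alpha$ has been read in pass $j-1$. Layers are read in decreasing order, so under $P'$ only layers $1,\dots,j-2$ have used their links by that time. Thus $(v_j,v_{j+1})$ is uniform and independent of $\mathcal T$.

For a table position $e$, let $\beta_e:=\nu(T_e=1\mid\mathcal T)$. Relative entropy with respect to a product measure is superadditive, so

$$\sum_e\mathrm{kl}(\beta_e\,\|\,\beta)\le\log\frac1{\nu(\mathcal T)},$$

where $\mathrm{kl}$ is the relative entropy of Bernoulli laws. The second derivative of $\mathrm{kl}(\cdot\,\|\,\beta)$ is at least $1/\beta$ on $(0,\beta]$, so $\mathrm{kl}(\beta_e\|\beta)\ge(\beta/2)(1-\beta_e/\beta)_+^2$. Averaging over the $N^2$ positions gives

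$$\mathbf E_{P'}(1-r_\alpha)_+^2\le\frac2{\beta N^2}\,\mathbf E_{P'}\log\frac1{\nu(\mathcal T)}. \tag{5.3}$$

Finally,

$$\log\frac1{\nu(\mathcal T)}=\sum_{s=1}^{j-1}\log\frac1{\nu(\mathcal T_{\alpha,s}\mid\mathcal T_{\alpha,s-1})}.$$

Under $P'$, the conditional expectation of each term is the entropy of the next memory state, which is at most $S\log2$. The right-hand side of (5.3) is therefore at most $12k^2S/N^2$. There are at most $kh$ groups, so (5.2) yields

$$\mathrm{TV}(P,P')\le\frac{k^2h\sqrt{12S}}N\le\frac1{10}.\qquad\square$$

**5.3. Proof of Theorem 5.1.** We show that, on the event of Lemma 5.2(a), a correct answer to any of the three tasks determines a set of at most $N/10$ integers that contains $v_k$. An algorithm for the task would then produce such a set with probability at least $0.99/2$, contradicting Lemma 5.3.

For task (iii), use the game $M/2$. Its value is at most $-\delta/4=-1/(8k^2)$. Any $1/(8k^2)$-optimal strategy $z$ therefore satisfies $Mz\le0$. Lemma 5.2(b) applies, and $8k\le N/10$.

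For tasks (i) and (ii), let $A$ consist of $M/2$ and the additional row $-\mathbf 1^T/R_0$. Since $\|x\|_1=\sigma(x)+2\|x_-\|_1$, we have

$$\phi_\tau(x)=\chi\big(\sigma(x)/R_0\big)+2\tau\|x_-\|_1+\sum_{j,w}\ell\big((Mx)_{j,w}/2\big),\qquad\chi(s):=\ell(-s)+s/4. \tag{5.4}$$

The convex function $\chi$ attains its minimum at $s=\log3$, with value $\chi^*\in(0.562,\,0.563)$.

At $\hat x:=(R_0\log3)\bar x$, the last sum in (5.4) is at most

$$kNe^{-R_0/(8k^2)}\le\frac1{200k}.$$

Therefore

$$\chi^*\le\min\phi_\tau\le\phi_\tau(\hat x)\le\chi^*+\frac1{200k}.$$

It follows that $\hat x$ is an $\epsilon$-solution with $kh$ nonzeros, and that every minimizer has $\ell_1$ norm at most $\min\phi_\tau/\tau\le3R_0$. The instance is thus admissible for both tasks.

Let $x$ be any $\epsilon$-solution, so that $\phi_\tau(x)\le\chi^*+1/(50k)$. We draw three conclusions from (5.4).

- Every term of the last sum is less than $\log2$, so $Mx<0$.
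- Since $\chi(1/2)>0.599$, we have $\sigma(x)>R_0/2$.
- We have $\|x_-\|_1\le R_0/(25k)\le\sigma(x)/(4k)$.

Lemma 5.2(b) now gives the required set for task (i). It also shows that the support of every $\epsilon$-solution contains a feature $(k,i,v_k)$. For task (ii), we may therefore take the third indices of the named features. $\square$

**5.4. Scope of the Results.** Theorem 5.1 allows any summary of the data that fits in memory, including screening information, sketches, and reduced Hessians. It counts passes in a fixed order. It does not bound the number of individual entries or columns read by a method with adaptive random access.

Theorem 4.1 bounds passes and storage, and makes no claim to reduce arithmetic work. Its storage grows as $\epsilon^{-2}$, so it does not provide exact identification of the optimal support. The optimal logarithmic factors, and the smallest memory that permits $\tilde O(\sqrt R)$ passes, are not determined here.

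## Appendix A. Sampling Estimate: Proof.

*Proof.* (Lemma 2.1) Let $\varepsilon_1,\dots,\varepsilon_K$ be independent uniform signs. By symmetrization, the quantity to be bounded is at most

$$\frac2K\,\mathbf E\sup_{\|v\|_1\le D}\Big|\sum_l\varepsilon_l\big(\psi_{\xi_l}(a_{\xi_l}^Tv)-1\big)\Big|.$$

The contraction principle [14, Theorem 4.12] states that if the functions $\varphi_l$ are $1$-Lipschitz and vanish at $0$, and $Z\subset\mathbf R^K$ is bounded, then

$$\mathbf E\sup_{s\in Z}\Big|\sum_l\varepsilon_l\varphi_l(s_l)\Big|\le2\,\mathbf E\sup_{s\in Z}\Big|\sum_l\varepsilon_ls_l\Big|.$$

Applying it conditionally on the indices gives the bound $(4e^5D/K)\,\mathbf E\|\sum_l\varepsilon_la_{\xi_l}\|_\infty$. This norm is the maximum of $2N$ centered sub-Gaussian variables with variance parameter at most $K$, so its expectation is at most $\sqrt{2K\log(2N)}$. $\square$
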